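\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fc}{F^c_{\mathrm{min}}}
\newcommand{\Wc}{\bar W^c_{\mathrm{min}}}
\newcommand{\area}{\operatorname{area}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}

\title{The Benefit of Coding over the Best Uncoded Allocation for Poisson Caches in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of $k$ symbols is stored in caches that form a homogeneous Poisson process in the plane, one symbol per cache. Altman, Avrachenkov and Goseling showed that coding is far better than storing independently chosen uncoded symbols. We determine, in several asymptotic regimes, how much of this benefit remains when the uncoded symbols may depend on the cache locations. If a symbol fetched from distance $\delta$ costs $\delta^a$, the cost ratio tends, as $k\to\infty$, to the ratio of the $a$-th moments of a regular hexagon and a disc of equal area. For $a=2$ this is $1.0077$, against $2$ for independent symbols. If a client has on average $\mu$ caches in range, $k\geq2$, and $\mu/k$ exceeds a large absolute constant, the ratio of the optimal miss probabilities is $1+\Theta(k/\mu)$, uniformly in $k$. The upper bound also holds for the probability of a miss anywhere in a given compact set. It follows that the optimal constant $c_k$ in the sentry selection theorem of Balister, Bollob\'as, Sarkar and Walters grows linearly in $k$.
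\end{abstract}

\section{Introduction}
Suppose that a file of $k$ symbols is spread over base stations in the plane, each with room for one symbol. A client needs the whole file and prefers nearby stations. With a good code any $k$ stations will do. Without coding, the client has to find a copy of every symbol.

A small example shows that no planning can fully replace coding. Take two symbols $M_1,M_2$, three caches, and three clients that each reach a different pair of caches. If the caches store $M_1$, $M_2$ and $M_1+M_2$, all clients recover the file. In an uncoded allocation two caches hold the same symbol, and one client fails.

Altman, Avrachenkov and Goseling~\cite{aag} quantified the benefit of coding for caches that form a Poisson process. When the cost of a symbol is the $a$-th power of the distance, coding saves a factor that increases with $k$ to $\Gamma(2+a/2)$. When clients have a limited range that contains $\mu$ caches on average, and $k\geq 2$ is fixed, coding divides the miss probability by a factor that is exponential in $\mu$. In both comparisons the uncoded caches choose their symbols independently. An operator who knows where the caches are need not do this.

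We compare coding with the \emph{best} uncoded allocation in the same model. For the distance cost, the limit $\Gamma(2+a/2)$ as $k\to\infty$ is replaced by an explicit constant, which is $1.0077$ for $a=2$ and $1.0235$ for $a=4$. Our main result concerns the miss probability. For $k\geq2$ and $\mu\geq C_0k$, with $C_0$ a large absolute constant, the exponential factor is replaced by $1+\Theta(k/\mu)$. So the example above accounts, up to a constant factor, for everything that coding gains in this range. A condition on $\mu/k$ is needed: if $k\to\infty$ and $\mu/k$ has a limit strictly between $1$ and $2\pi/\sqrt{27}$, coding beats every uncoded allocation by a factor exponential in $k$.

The closest earlier work is on sensor networks. Balister, Bollob\'as, Sarkar and Walters~\cite{bbsw} consider equal discs around the points of a unit intensity Poisson process. They prove that the probability that these discs cover a disc of area $n$ at least $k$ times, but cannot be split into $k$ covers of it, is at most $c_k/\log n$. They also show that the order $1/\log n$ is best possible. Two ideas that we use come from their work: thinly covered spots are rare and can be treated one at a time, and the obstructions there consist of a few discs that behave like half-planes. In caching, $k$ is the length of a file and can be comparable to $\mu$, so the dependence on $k$ matters. Our bound is uniform in $k$, controls the relative error, and holds for any compact set of clients. It shows that the best $c_k$ is of order $k$. The randomness of the locations is essential, since Pach and P\'alv\"olgyi~\cite{pp} constructed coverings of the plane by unit discs, of arbitrarily high multiplicity, that do not split into two.

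Independent allocations for Poisson caches are optimized in~\cite{bg,abg}, and allocations with spatial repulsion are analyzed in~\cite{mma}. Algorithms that adapt the allocation to a given network appear in~\cite{femto,ags}. For clients located at the storage nodes, \cite{akc} characterizes by a coloring condition when an uncoded allocation meets the nearest-neighbor bound, and~\cite{pc} shows that this is NP-complete to decide for $k\geq3$. As far as we know, none of these works determines the performance of the best uncoded allocation in the model of~\cite{aag}.

Our results for $k\to\infty$ use the theorems of Fejes T\'oth~\cite{ft,gruber} and Kershner~\cite{kershner}. The device of approximating hexagonal lattices by points of a dense random set is known from the study of domination and coloring in random geometric graphs~\cite{bonato,mm}.

Section~\ref{sec:model} describes the model and two uncoded strategies. Section~\ref{sec:results} contains the results, Section~\ref{sec:eval} compares them with those of~\cite{aag}, and Section~\ref{sec:disc} lists what remains open. The longer proofs are in the appendices.

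\section{Model and problem statement}\label{sec:model}

\subsection{System}
The caches form a homogeneous Poisson process of intensity $\lambda$ in $\mathbb{R}^2$. The file consists of $k$ independent uniform $q$-ary symbols $M_1,\dots,M_k$, and a cache holds one $q$-ary symbol.

We write $B(x,s)$ for the closed disc with center $x$ and radius $s$, which is empty if $s<0$. The number of caches in a set $R$ is $N(R)$, and its mean is $\nu(R)=\lambda\area(R)$. Let $H(v)$ be the regular hexagon of area $v$ centered at the origin, and let $U$ be a uniform point of $H(1)$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{Performance measures}
An \emph{uncoded strategy} gives every cache a label in $\{1,\dots,k\}$, and a cache with label $j$ stores $M_j$. The labels may depend on all cache locations and on additional randomness. We only require that the labeled process is stationary, which expresses that the position of the client is not known in advance. Let $\delta_j$ be the distance from a client at the origin to the nearest cache with label $j$.

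Under any strategy, coded or not, a client must contact at least $k$ caches. The coded benchmark is therefore the cost of contacting the $k$ nearest ones. Random linear coding approaches it as $q\to\infty$, cf.~\cite{aag}.

\subsubsection{Waiting time}
For $a>0$ the expected cost of an uncoded strategy is $\sum_j\EE[\delta_j^a]$. This is the waiting time or energy cost of~\cite{aag} without truncation. Its infimum over all uncoded strategies is denoted by $\bar W^u$. By~\cite[Corollary~1]{aag}, the coded benchmark is
\begin{equation}\label{eq:wc}
\Wc=\frac{\Gamma(k+1+a/2)}{(1+a/2)(\lambda\pi)^{a/2}\,\Gamma(k)}.
\end{equation}

\subsubsection{Cache miss probability}
Here a client at $x$ reaches only the caches in $B(x,r)$. It is \emph{served} if all $k$ labels occur among them. Put
\[
\mu=\lambda\pi r^2,\qquad p_j=e^{-\mu}\mu^j/j!.
\]
Let $F^u$ be the infimum, over all uncoded strategies, of the probability that the client at the origin is not served. The coded benchmark is $\Fc=p_0+\dots+p_{k-1}$. By scaling, both depend only on $k$ and $\mu$.

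For a compact set $S$ of client positions, $\Fc(S)$ denotes the probability that some $x\in S$ reaches fewer than $k$ caches.

\subsection{Strategies}\label{sec:strategies}
In both strategies below, ties and unspecified choices are resolved by the lexicographic order of positions. Caches that remain unlabeled at the end receive label~$1$. Every grid or tiling is shifted uniformly at random, independently of everything else. This makes the strategies stationary.

\subsubsection{Lattice strategy}
Scale the plane so that $\lambda=k$, and fix $\varepsilon>0$. Let $\Lambda$ be the lattice whose Voronoi cell is $H(1+\varepsilon)$. Cut a fundamental parallelogram of $\Lambda$ into $J=J(\varepsilon)$ congruent tiles of diameter at most $\varepsilon$, and extend the tiling periodically. The tiles fall into $J$ classes modulo $\Lambda$.

Distribute the $k$ labels over the classes, at most $\lceil k/J\rceil$ to each. A tile is \emph{full} if it contains at least $\lceil k/J\rceil$ caches. In a full tile we use every label of its class.

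\subsubsection{Sector strategy}
Let $k\geq2$ and scale the plane so that $r=1$. Put
\[
h=1/\mu,\qquad L=1024,\qquad \kappa=10^{-7},
\]
and let $G$ be a square grid of spacing $h$. Call $g\in G$ \emph{sparse} if $N(B(g,0.98))\leq\mu/1000$. A sparse point $z$ is a \emph{center} if, after breaking ties, it minimizes $N(B(\cdot,1))$ among the sparse points within distance $6$ of $z$. Distinct centers are more than $6$ apart.

\emph{Phase 1.} Each center $z$ labels some of the caches in $B(z,2)$. Instructions that refer to a cache not present in this disc are skipped.
\begin{itemize}
\item For $j=2,\dots,k$, the $(k+1-j)$-th nearest cache to $z$ gets label $j$. These are the \emph{inner} caches. All other caches in $B(z,2)$ are \emph{outer}.
\item Let $d$ be the distance from $z$ to its $(k-1)$-th nearest cache in the plane, and set
\begin{equation}\label{eq:w}
w=\max\{1,\lceil\kappa\mu(1-d)\rceil\}.
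\end{equation}
\item Divide $B(z,2)$ into $L$ equal sectors. Within each sector, rank the outer caches by increasing distance from $z$. Ranks $1,\dots,w$ get label $1$. For $j=2,\dots,k$, rank $w+j-1$ gets label $j$.
\end{itemize}

\emph{Phase 2.} Tile the plane with squares of diameter $0.01$. In each square that still has at least $k$ unlabeled caches, give $k$ of them distinct labels.

The label of a cache depends only on the shifts and on the caches within distance $10r$. We write $F^s(S)$ for the probability that this strategy leaves some $x\in S$ unserved.

The order of the labels in Phase~1 is important. A client that moves away from $z$ first loses the inner caches that are farthest from $z$, so their labels get the nearest replacements. The number $w$ deals with the most likely kind of hole, which has $k-1$ caches well inside it. Then $w$ is large, and the caches near the boundary all supply the one missing label.

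\section{Results}\label{sec:results}

\subsection{A bound for all uncoded strategies}
The distance to a uniformly chosen symbol is stochastically at least the distance to a randomly shifted hexagonal lattice of intensity $\lambda/k$.

\begin{theorem}\label{th:hex}
For every $k\geq1$, every uncoded strategy and every $u>0$,
\[
\frac1k\sum_{j=1}^kP(\delta_j>u)\geq P\left(\sqrt{k/\lambda}\,|U|>u\right).
\]
\end{theorem}
\begin{IEEEproof}
We use Fejes T\'oth's theorem on sums of moments~\cite{ft,gruber}. If $R$ is a convex polygon with at most six sides, $X$ is a set of $n$ points in the plane and $f$ is nondecreasing, then
\begin{equation}\label{eq:ft}
\int_R\min_{y\in X}f(|x-y|)\,dx\geq n\int_{H(\area(R)/n)}f(|x|)\,dx.
\end{equation}

Let $Q=[0,\ell]^2$, $Q^+=[-u,\ell+u]^2$ and $n=N(Q^+)+1$. Place $k$ translates of $Q$ side by side to form a rectangle $R$. Apply the $j$-th translation also to the caches in $Q^+$ that have label $j$. Add arbitrary points to the translated caches to obtain a set $X$ of exactly $n$ points.

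Let $Y_j$ be the area of the part of $Q$ that has no cache with label $j$ within distance $u$. The part of $R$ at distance more than $u$ from $X$ has area at most $\sum_jY_j$. Put $\phi(v)=P(\sqrt v\,|U|>u)$. Taking for $f$ the indicator of $(u,\infty)$ in~\eqref{eq:ft} gives
\[
\sum_{j=1}^kY_j\geq k\ell^2\phi(k\ell^2/n).
\]
By stationarity, $\EE[Y_j]=\ell^2P(\delta_j>u)$. The function $\phi$ is bounded and continuous, and $n/\ell^2\to\lambda$ in probability. Take expectations, divide by $k\ell^2$ and let $\ell\to\infty$.
\end{IEEEproof}

\subsection{Waiting time}
Define
\begin{equation}\label{eq:beta}
\beta(a)=\left(\frac{\pi}{\sqrt{12}}\right)^{a/2}\int_0^1\left(1+\frac{v^2}{3}\right)^{a/2}dv.
\end{equation}
The hexagon $H(1)$ has inradius $12^{-1/4}$. Polar coordinates and the substitution $v=\sqrt3\tan\varphi$ give
\begin{align}
\EE[|U|^a]&=\frac{12}{a+2}\int_0^{\pi/6}\left(\frac{12^{-1/4}}{\cos\varphi}\right)^{a+2}d\varphi\notag\\
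&=\frac{\beta(a)}{(1+a/2)\pi^{a/2}}.\label{eq:moment}
\end{align}
Thus $\beta(a)$ is the ratio of the $a$-th moments of a regular hexagon and a disc of the same area.

\begin{theorem}\label{th:wait}
For all $a>0$ and $k\geq1$,
\begin{equation}\label{eq:wlower}
\bar W^u\geq\frac{\beta(a)\,k}{1+a/2}\left(\frac{k}{\lambda\pi}\right)^{a/2}.
\end{equation}
Moreover, for fixed $a$,
\[
\lim_{k\to\infty}\frac{\bar W^u}{\Wc}=\beta(a).
\]
\end{theorem}
\begin{IEEEproof}
Integrating Theorem~\ref{th:hex} against $au^{a-1}du$ and using~\eqref{eq:moment} gives~\eqref{eq:wlower}.

For an upper bound, take $\lambda=k$ and use the lattice strategy with fixed $\varepsilon$. The number of caches in a tile is Poisson with mean $(1+\varepsilon)k/J$. Given the shift, tiles therefore fail to be full independently, with a probability $\eta_k$ that tends to $0$.

Fix a label $j$. The midpoints of the tiles in its class form a uniformly shifted copy of $\Lambda$. Let $R_1\leq R_2\leq\cdots$ be their distances from the origin. Then $R_1$ is distributed as $\sqrt{1+\varepsilon}\,|U|$. Following a lattice line from the nearest midpoint shows that $R_i+\varepsilon\leq C_\varepsilon i$, where $C_\varepsilon$ depends only on $\varepsilon$. If the $i$-th tile is full, then $\delta_j\leq R_i+\varepsilon$. Considering the first full tile, we get
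\[
\EE[\delta_j^a]\leq\EE\left[(\sqrt{1+\varepsilon}\,|U|+\varepsilon)^a\right]+\sum_{i\geq2}\eta_k^{i-1}(C_\varepsilon i)^a.
\]
The right side does not depend on $j$, and the sum vanishes as $k\to\infty$. Letting then $\varepsilon\to0$ shows that the ratio of the two sides of~\eqref{eq:wlower} tends to $1$. The limit follows from~\eqref{eq:wc} and $\Gamma(k+1+a/2)/\Gamma(k)\sim k^{1+a/2}$.
\end{IEEEproof}

\subsection{Cache miss probability}
The same two arguments show how many caches must be in range to serve a long file without coding. Let $\gamma^*=2\pi/\sqrt{27}\approx1.209$.

\begin{theorem}\label{th:threshold}
Let $k\to\infty$ and $\mu/k\to\gamma\in(0,\infty)$. If $\gamma>\gamma^*$, then $F^u\to0$. If $\gamma<\gamma^*$, then $\liminf F^u>0$.
\end{theorem}
\begin{IEEEproof}
Take $\lambda=k$, so that $r\to\sqrt{\gamma/\pi}$. The circumradius of $H(1)$ is $R^*=\sqrt{\gamma^*/\pi}$. A miss occurs whenever some $\delta_j>r$, so Theorem~\ref{th:hex} gives $F^u\geq P(|U|>r)$. This has a positive limit if $\gamma<\gamma^*$.

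If $\gamma>\gamma^*$, choose $\varepsilon$ with $\sqrt{1+\varepsilon}\,R^*+\varepsilon<\sqrt{\gamma/\pi}$. For large $k$, the lattice strategy serves the origin if in each class the tile with the nearest midpoint is full. Hence $F^u\leq J\eta_k\to0$.
\end{IEEEproof}

For $\gamma>1$ the Chernoff bound shows that $\Fc$ is exponentially small in $k$. So $F^u/\Fc$ is exponentially large when $1<\gamma<\gamma^*$. Our main result is that the ratio is bounded once $\mu/k$ is large enough, and that it approaches $1$ at the rate $k/\mu$.

\begin{theorem}\label{th:main}
There are absolute constants $c,C,C_0>0$ such that the following holds for every $k\geq2$.
\begin{enumerate}
\item[(i)] If $\mu\geq2k$, then $F^u\geq(1+ck/\mu)\Fc$.
\item[(ii)] If $\mu\geq C_0k$, then for every compact set $S$,
\[
F^s(S)\leq(1+Ck/\mu)\,\Fc(S).
\]
\end{enumerate}
In particular, $F^u/\Fc=1+\Theta(k/\mu)$ uniformly over $k\geq2$ and $\mu\geq C_0k$.
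\end{theorem}
Appendix~\ref{app:main} contains the proof. The strategy in~(ii) does not depend on $S$.

\subsection{Serving a whole region}
Let $\lambda=1$ and let $S_n$ be a closed disc of area $n$. Denote by $\Delta(n,r,k)$ the probability that every point of $S_n$ reaches at least $k$ caches, and yet no labeling serves all points of $S_n$. This is the probability that is bounded by $c_k/\log n$ in~\cite{bbsw}.

\begin{theorem}\label{th:sentry}
There is an absolute constant $C$ such that
\[
\Delta(n,r,k)\leq\frac{Ck}{\log n}
\]
for all $n\geq2$, $r>0$ and $k\geq1$. On the other hand, if $n=e^{k/1000}$ and $\pi r^2=1.1k$, then $\Delta(n,r,k)\to1$ as $k\to\infty$.
\end{theorem}
The proof is in Appendix~\ref{app:sentry}. By this theorem, the smallest $c_k$ that works for all $n$ and $r$ is $\Theta(k)$ as $k\to\infty$. Also, $\sup_r\Delta(n,r,k)\to0$ whenever $k=o(\log n)$, and this range cannot be extended to $k=O(\log n)$.

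\section{Evaluation}\label{sec:eval}
Table~\ref{tab:gain} compares the limit in Theorem~\ref{th:wait} with the limit in~\cite[Theorem~4]{aag}. The entries are computed from the formulas, and no simulation is involved. For long files and these exponents, nearly all of the saving over independent labels can be obtained by coordinating the labels.

\begin{table}[t]
\caption{Ratio of uncoded to coded cost as $k\to\infty$}
\label{tab:gain}
\centering
\begin{tabular}{c|cc}
$a$ & Independent labels, $\Gamma(2+a/2)$ & Best labels, $\beta(a)$\\ \hline
1 & 1.329 & 1.0028\\
2 & 2 & 1.0077\\
3 & 3.323 & 1.0145\\
4 & 6 & 1.0235
\end{tabular}
\end{table}

Independent labels have miss probability $F^p=1-(1-e^{-\mu/k})^k$, see~\cite[Theorem~5]{aag}. For a long file, a small miss probability thus needs about $k\log k$ caches in range with independent labels. It needs about $1.209k$ with the best labels, and about $k$ with coding. In terms of the range $r$, the best labels need about $10\%$ more than coding.

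For fixed $k\geq2$ and $\mu\to\infty$, the comparison reads
\[
\frac{F^p}{\Fc}\sim\frac{k!\,e^{(1-1/k)\mu}}{\mu^{k-1}},\qquad\frac{F^u}{\Fc}=1+\Theta\left(\frac k\mu\right).
\]

\section{Discussion}\label{sec:disc}
Our results separate two effects of coding. One is that caches need no coordination, and the other is that some configurations cannot be served by any uncoded allocation. In the regimes of Theorems~\ref{th:wait} and~\ref{th:main} we have measured the second effect. Coding keeps the practical advantage of needing no information about locations or range.

The matching bounds are asymptotic. We give no rate of convergence in Theorem~\ref{th:wait}. The constants in Theorem~\ref{th:main}(ii) have not been optimized and are far too large for numerical use. The main open question is the smallest $C_0$ for which $F^u/\Fc$ is bounded on $\mu\geq C_0k$. By Theorem~\ref{th:threshold} it is at least $2\pi/\sqrt{27}$. We also do not know whether a single labeling can satisfy Theorem~\ref{th:main}(ii) for all admissible $r$ at once.

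\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}
Throughout, $r=1$ and $h=1/\mu$, so $\nu(B(x,s))=\mu s^2$ for $s\geq0$. We often use the identity
\begin{equation}\label{eq:pgf}
\EE\left[\sigma^{N(R)}\right]=e^{(\sigma-1)\nu(R)},\qquad\sigma>0.
\end{equation}
We also need an estimate for two discs of radius $\varrho$ whose centers are at distance $s$. The area of their difference is nondecreasing in $s$, with derivative $\sqrt{4\varrho^2-s^2}$ for $s<2\varrho$. Hence, if $|x-x'|=s\leq\varrho$,
\begin{equation}\label{eq:lune}
\nu\big(B(x,\varrho)\setminus B(x',\varrho)\big)\geq\frac{\sqrt3}{\pi}\mu\varrho s\geq\frac{\mu\varrho s}{2}.
\end{equation}

\subsection{The lower bound}
Let $\mu\geq2k\geq4$, so that $h\leq1/4$. Take unit vectors $e_1,e_2,e_3$ at mutual angles $2\pi/3$, and place clients at $x_i=he_i$. Let $R_i$ be the set of points $y$ with $1-h/2\leq|y|\leq1-h/4$ whose direction is within $\pi/6$ of $-e_i$. For $y\in R_i$,
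\[
|y-x_i|\geq|y|+h\cos(\pi/6)>1.
\]
For $j\neq i$ we have $\langle y,e_j\rangle\leq0$, and so
\[
|y-x_j|^2\leq(1-h/4)^2+h^2\leq1.
\]
Thus a cache in $R_i$ is reached by exactly the two clients other than $x_i$. The sets $R_i$ are disjoint and $\nu(R_i)=(2-3h/4)/24\geq1/14$.

Consider the event that $B(0,1+h)$ contains exactly $k+1$ caches, namely $k-2$ in $B(0,1-h)$ and one in each $R_i$. Its probability is
\[
p_{k-2}\,e^{-2-h}(1-h)^{2(k-2)}\nu(R_1)^3\geq c\,p_{k-2},
\]
because $(1-h)^{2k}\geq(1-1/\mu)^\mu\geq1/4$.

On this event each of the three clients reaches exactly $k$ caches, and any two of the $k+1$ caches are reached by a common client. Two of the caches have the same label, so one of the clients is not served. By stationarity, the miss probability $F$ of any uncoded strategy satisfies $3(F-\Fc)\geq c\,p_{k-2}$.

Since $\mu\geq2k$, we have $\Fc\leq2p_{k-1}$. Therefore
\[
p_{k-2}=\frac{k-1}{\mu}\,p_{k-1}\geq\frac{k}{4\mu}\Fc,
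\]
which proves~(i).

\subsection{When the sector strategy fails}
For the rest of this appendix let
\[
A=10^8,\qquad C_0=2A^{L+1},\qquad\mu\geq C_0k.
\]
Let $\theta=2\pi/L$ be the angle of a sector. We fix the shifts of the grid and the tiling. All estimates are uniform in the shifts, so they can be averaged at the end. For a client $x$, let $g(x)$ be its nearest grid point. Then $|x-g(x)|\leq h\leq0.01$.

\begin{lemma}\label{lem:dense}
If $g(x)$ is not sparse, then $x$ is served.
\end{lemma}
\begin{IEEEproof}
The disc $B(g(x),0.98)$ contains more than $\mu/1000$ caches, and it meets $B(z,2)$ for at most one center $z$. Since $w\leq\kappa\mu+1$, a center labels at most $(L+1)k+L\kappa\mu\leq\mu/2000$ caches. So at least $\mu/2000$ caches of the disc are unlabeled after Phase~1.

The squares that meet the disc lie in $B(x,1)$. Each has area $1/20000$, so there are fewer than $63000$ of them. One of them therefore has at least $k$ unlabeled caches, and it receives all labels in Phase~2.
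\end{IEEEproof}

We now define the events that account for all other failures. For $g\in G$, let $\cC_g$ be the event that $g$ is sparse and that there is a sparse $g'\in G$ with $1/4<|g-g'|\leq7$.

Next let $g,z\in G$ with $s=|g-z|\leq1/4$, and let $m\geq0$ be an integer. Put $\rho=\mu s$ and $\tau=\theta s+h$, and define
\begin{align*}
K_m&=B(g,\,1-2s-h-mh/\kappa),\\
I&=B(g,1-\tau),\\
T&=B(g,1+\tau)\setminus I,\\
V&=B(z,1)\setminus B(g,1+\tau).
\end{align*}
Then $K_m\subseteq I$, and the four sets $K_m$, $I\setminus K_m$, $T$, $V$ are disjoint. Write $b=N(I\setminus K_m)$. For $2\leq t\leq k$, let $\cW(g,z,m,t)$ be the event that
\begin{align}
N(K_m)&=k-t,\label{eq:w1}\\
b&\leq(L+1)t+L\kappa(\rho+1),\label{eq:w2}\\
N(T)&\geq m,\label{eq:w3}\\
N(V)&\leq N(T)+b.\label{eq:w4}
\end{align}
This event refers only to numbers of caches in fixed sets, and does not require $z$ to be a center. Let $\cB_g$ be the union of $\cC_g$ and the events $\cW(g,z,m,t)$ over all such $z,m,t$. It is determined by the caches in $B(g,8)$.

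\begin{lemma}\label{lem:witness}
If $x$ reaches at least $k$ caches and is not served, then $\cB_{g(x)}$ occurs.
\end{lemma}
\begin{IEEEproof}
Let $g=g(x)$. By Lemma~\ref{lem:dense}, $g$ is sparse. Suppose that $\cC_g$ does not occur. Let $z$ minimize $N(B(\cdot,1))$ among the sparse points within distance $1/4$ of $g$, with the same tie-breaking as in the strategy. A sparse point within distance $6$ of $z$ is within distance $7$ of $g$, hence within distance $1/4$ of $g$. So $z$ is a center, and $N(B(z,1))\leq N(B(g,1))$.

For every $m$, the sets $K_m$ and $V$ are disjoint subsets of $B(z,1)$. Thus
\begin{align*}
N(K_m)+N(V)&\leq N(B(g,1))\\
&\leq N(K_m)+b+N(T),
\end{align*}
which is~\eqref{eq:w4}. It remains to find $m$ and $t$ satisfying \eqref{eq:w1}--\eqref{eq:w3}. Both $I$ and $B(x,1)$ lie in $B(z,2)$, so each of their caches is inner or outer.

Let $y,y'$ lie in one sector at $z$, with $|y-z|\leq|y'-z|$. A rotation about $z$ by at most $\theta$ takes $y$ to the segment from $z$ to $y'$, and it moves $g$ by at most $\theta s$. By convexity of the norm on this segment,
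\[
|y-g|\leq\max\{|y'-g|,s\}+\theta s.
\]
Since $|x-g|\leq h$ and $s\leq1-\tau$, we obtain
\begin{align}
y'\in I\ &\Longrightarrow\ y\in B(x,1),\label{eq:s1}\\
y'\in B(x,1)\ &\Longrightarrow\ y\in I\cup T.\label{eq:s2}
\end{align}

\emph{Case 1: $x$ misses a label $j\geq2$.} Take $m=0$, so that~\eqref{eq:w3} is trivial. The $(k+1-j)$-th nearest cache to $z$ is not in $B(x,1)$, for otherwise it would be an inner cache with label $j$ that $x$ reaches. Its distance from $z$ therefore exceeds $1-s-h$. As $K_0\subseteq B(z,1-s-h)$, we get~\eqref{eq:w1} for some $t$ with $j\leq t\leq k$. We also get $d>1-s-h$, so $w\leq\kappa(\rho+1)+1$ by~\eqref{eq:w}.

If $I$ contained an outer cache of rank at least $w+j-1$, then by~\eqref{eq:s1} the client would reach the cache of rank $w+j-1$ in the same sector. That cache has label $j$. Hence $I$ contains at most $w+j-2$ outer caches from each sector, and at most $k-1$ inner caches. It follows that
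\[
b\leq t-1+L(w+j-2)\leq(L+1)t+L\kappa(\rho+1),
\]
which is~\eqref{eq:w2}.

\emph{Case 2: $x$ misses label $1$.} Take $m=w$. Outer caches of rank $1$ have label $1$, so by~\eqref{eq:s1} the disc $I$ contains no outer cache. In particular $N(I)\leq k-1$.

The client reaches at least $k$ caches, so it reaches an outer cache $y'$. The rank of $y'$ exceeds $w$, because its label is not $1$. By~\eqref{eq:s2}, the caches of ranks $1,\dots,w$ in the sector of $y'$ lie in $I\cup T$, and hence in $T$. This gives~\eqref{eq:w3}.

By~\eqref{eq:w} we have $d\geq1-wh/\kappa$, while $K_w\subseteq B(z,1-h-wh/\kappa)$. So $N(K_w)\leq k-2$, and~\eqref{eq:w1} holds for some $t$ with $2\leq t\leq k$. Finally $b=N(I)-(k-t)\leq t-1$, which gives~\eqref{eq:w2}.
\end{IEEEproof}

\subsection{Probability of a local failure}
\begin{lemma}\label{lem:prob}
For every $g\in G$ we have $P(\cB_g)\leq Cp_{k-2}$.
\end{lemma}
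\begin{IEEEproof}
We begin with $\cC_g$. If $|g-g'|>1/4$, then by~\eqref{eq:lune} and monotonicity the set $R=B(g,0.98)\cup B(g',0.98)$ has
\[
\nu(R)\geq\left(0.98^2+\frac{0.98\sqrt3}{4\pi}\right)\mu\geq1.09\mu.
\]
If both points are sparse, then $N(R)\leq\mu/500$. By~\eqref{eq:pgf} with $\sigma=1/100$ and Markov's inequality, this has probability at most
\[
100^{\mu/500}e^{-0.99\cdot1.09\mu}\leq e^{-1.06\mu}.
\]
There are at most $C\mu^2$ choices of $g'$. So $P(\cC_g)\leq Ce^{-\mu}\leq Cp_{k-2}$, where the last step uses $\mu\geq k$.

Now consider $\cW=\cW(g,z,m,t)$, and let $b^*$ be the right side of~\eqref{eq:w2}. By \eqref{eq:w1}--\eqref{eq:w4}, the indicator of $\cW$ is at most
\[
\mathbf 1\{N(K_m)=k-t\}\,A^{b^*-b}\,2^{N(T)-m}\,2^{N(T)+b-N(V)}.
\]
The four counts are independent. Since $\nu(K_m)\leq\mu$, we have
\[
P(N(K_m)=k-t)\leq p_{k-t}\,e^{\mu-\nu(K_m)}.
\]
Applying~\eqref{eq:pgf} to the other three counts gives
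\[
P(\cW)\leq p_{k-t}\,A^{b^*}2^{-m}e^{\Psi},
\]
where
\[
\Psi=\mu-\nu(I)+\frac2A\nu(I\setminus K_m)+3\nu(T)-\frac12\nu(V).
\]

Put $u=\mu\tau=\theta\rho+1$. For every $\xi\geq0$ we have $\mu-\nu(B(g,1-\xi))\leq2\mu\xi$, also when the disc is empty. Together with~\eqref{eq:lune}, this gives
\begin{align*}
\mu-\nu(I)&\leq2u,\\
\nu(I\setminus K_m)&\leq2(2\rho+1+m/\kappa),\\
\nu(T)&=4u,\\
\nu(V)&\geq\rho/2-\nu(T)=\rho/2-4u.
\end{align*}
Hence
\[
\Psi\leq16(\theta\rho+1)-\frac\rho4+\frac{8\rho+4}{A}+\frac{4m}{\kappa A}.
\]
Our constants satisfy $16\theta<0.1$, $L\kappa\log A<0.002$ and $4/(\kappa A)=0.4<\log2-1/4$. Therefore
\[
P(\cW)\leq e^{17}\,p_{k-t}\,A^{(L+1)t}\,e^{-\rho/8}\,e^{-m/4}.
\]

We sum this over $z$, $m$ and $t$. The vector $\mu(z-g)$ lies in $\mathbb Z^2$ and has length $\rho$, so the sum of $e^{-\rho/8}$ over $z$ is bounded by an absolute constant. So is the sum of $e^{-m/4}$ over $m$. Finally, $p_{k-t}\leq p_{k-2}(k/\mu)^{t-2}$ and $A^{L+1}k/\mu\leq1/2$, so
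\[
\sum_{t=2}^kp_{k-t}A^{(L+1)t}\leq2A^{2(L+1)}p_{k-2}.
\]
This proves the lemma.
\end{IEEEproof}

Since $p_{k-2}\leq(k/\mu)\Fc$, Lemmas~\ref{lem:witness} and~\ref{lem:prob} already prove~(ii) for a single client.

\subsection{Sets of clients}
Let $S$ be compact, and let $G_S=\{g(x):x\in S\}$, a finite set. For each $g\in G_S$ fix a client $x_g\in S$ with $g(x_g)=g$. Partition the plane into square \emph{blocks} of side $1/2$. For a block $Q$, let $n_Q$ be the number of points of $G_S\cap Q$. Let $X_Q$ be the number of these points $g$ for which $x_g$ reaches exactly $k-1$ caches.

\begin{lemma}\label{lem:second}
$P(X_Q>0)\geq c\,n_Q\,p_{k-1}$.
\end{lemma}
\begin{IEEEproof}
Let $|x-x'|\leq1$ and $v=\nu(B(x,1)\setminus B(x',1))$. Condition on $x$ reaching exactly $k-1$ caches. The number $Y$ of caches reached by $x$ but not by $x'$ is then binomial with parameters $k-1$ and $v/\mu$. The number $Y'$ reached by $x'$ but not by $x$ is Poisson with mean $v$, and is independent of $Y$. The client $x'$ reaches exactly $k-1$ caches only if $Y=Y'$. The conditional probability of this is at most
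\[
\EE\left[2^{Y-Y'}\right]=\left(1+\frac v\mu\right)^{k-1}e^{-v/2}\leq e^{-v/4}\leq e^{-\mu|x-x'|/8},
\]
where we used $\mu\geq4k$ and~\eqref{eq:lune}.

For $g,g'\in G_S\cap Q$ we have $|x_g-x_{g'}|\leq1$ and $\mu|x_g-x_{g'}|\geq\mu|g-g'|-2$. Summing over all pairs gives $\EE[X_Q^2]\leq Cn_Qp_{k-1}$. Since $\EE[X_Q]=n_Qp_{k-1}$, the claim follows from the Cauchy--Schwarz inequality.
\end{IEEEproof}

Let $\cB_Q$ be the union of the events $\cB_g$ over $g\in G_S\cap Q$. By Lemmas~\ref{lem:prob} and~\ref{lem:second},
\begin{equation}\label{eq:block}
P(\cB_Q)\leq Cn_Qp_{k-2}\leq\frac{Ck}{\mu}P(X_Q>0).
\end{equation}
Let $\cE_Q$ be the event that $X_{Q'}=0$ for all blocks $Q'$ at distance more than $10$ from $Q$. It is determined by the caches at distance more than $8$ from $Q$. It is therefore independent of $\cB_Q$ and of $X_Q$.

The difference $F^s(S)-\Fc(S)$ is the probability that all clients in $S$ reach at least $k$ caches and one of them is not served. On this event every $X_{Q'}$ is zero, and by Lemma~\ref{lem:witness} some $\cB_Q$ occurs. Using~\eqref{eq:block},
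\begin{align*}
F^s(S)-\Fc(S)&\leq\sum_QP(\cB_Q)P(\cE_Q)\\
&\leq\frac{Ck}{\mu}\sum_QP(\{X_Q>0\}\cap\cE_Q).
\end{align*}
Two of the events in the last sum can occur together only if their blocks are within distance $10$. So at most $C$ of them occur at once. Each of them implies that some client in $S$ reaches fewer than $k$ caches. The sum is therefore at most $C\Fc(S)$, which proves~(ii).

\section{Proof of Theorem~\ref{th:sentry}}\label{app:sentry}
Here $\lambda=1$ and $\mu=\pi r^2$.

\subsection{The upper bound}
For $k=1$ we have $\Delta=0$, so let $k\geq2$. By enlarging $C$ we may assume that $n$ exceeds any given absolute constant.

Suppose first that $\mu\geq\frac12\log n$. If $\mu<C_0k$, then $2C_0k/\log n>1$ and there is nothing to prove. Otherwise Theorem~\ref{th:main}(ii) gives
\[
\Delta(n,r,k)\leq F^s(S_n)-\Fc(S_n)\leq\frac{Ck}{\mu}\leq\frac{2Ck}{\log n}.
\]

Now suppose that $\mu<\frac12\log n$. The disc $S_n$ contains at least $cn/\log n$ disjoint discs of area $\frac12\log n$. Each is empty with probability $n^{-1/2}$, independently of the others. The center of an empty one reaches no cache. Hence
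\[
\Delta(n,r,k)\leq e^{-c\sqrt n/\log n}\leq\frac{C}{\log n}.
\]

\subsection{The example}
Let $n=e^{k/1000}$ and $\mu=1.1k$, with $k\to\infty$. Choose at most $Cn$ points such that every point of $S_n$ is within distance $r/100$ of one of them. The disc of radius $0.99r$ around a chosen point contains on average more than $1.078k$ caches. By the Chernoff bound, it contains fewer than $k$ with probability at most
\[
e^{-(0.078-\log1.078)k}\leq e^{-k/500}.
\]
By a union bound, every point of $S_n$ reaches at least $k$ caches with probability tending to $1$.

Kershner's theorem~\cite{kershner} states that the least number of discs of radius $r$ that cover $S_n$ is $(\gamma^*+o(1))n/(\pi r^2)$ as $n/r^2\to\infty$. If a labeling serves all of $S_n$, then the discs around the caches of each label cover $S_n$. This requires at least
\[
k\cdot\frac{(\gamma^*+o(1))\,n}{1.1k}>1.09n
\]
caches within distance $r$ of $S_n$, for large $k$. The number of such caches is Poisson with mean $(1+o(1))n$. So with probability tending to $1$ no such labeling exists, and $\Delta(n,r,k)\to1$.

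\end{document}
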